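# Fair Influence Maximization with a Disparity Penalty: Sharp Approximability Thresholds in the Discount Factor and the Cascade Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin et al. (2023) pose fair influence maximization as choosing at most $k$ seeds to maximize the expected spread minus $\gamma n$ times the gap between the largest and smallest influenced fractions of the groups. We ask how much of this objective can be obtained in polynomial time, under the independent cascade model with fixed group shares. Suppose that two or more groups partition the $n$ nodes. Let $w_{\min}$ be the smallest share, $\delta=\max\{0,\gamma-w_{\min}\}$ and $\rho=1-1/e$. Up to arbitrarily small errors, the answer is as follows.

If $\gamma\le w_{\min}$, ratio $\rho$ is achievable. If $\gamma>w_{\min}$, it is NP-hard to tell an optimum of zero from one linear in $n$, even on undirected networks. When the optimum is $\alpha n$, the best guarantee on directed networks is exactly $n\max\{0,\rho\alpha-\delta(1-\rho\alpha)\}$, unless NP $\subseteq$ BPP.

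A constant ratio returns against seed sets that reach all groups equally, have no dominant seed, and whose cascades overlap by a factor $\kappa<1+1/\delta$. We find the optimal ratio for every $\kappa>1$ on directed networks. Under the Small Set Expansion Hypothesis, the threshold $1+1/\delta$ is also sharp on undirected networks. The results extend to overlapping groups, with more general formulas for $\delta$ and for the guarantee.

## 1. Introduction

Influence maximization asks for a few seed users from whom a message will spread widely through a social network. Kempe, Kleinberg and Tardos (2003) showed that greedy selection achieves a ratio arbitrarily close to $\rho=1-1/e$. A wide spread, however, may be divided very unevenly among demographic groups.

Lin et al. (2023) respond by subtracting a disparity penalty, weighted by a discount factor $\gamma$ with default value 1. They show that the resulting objective is in general neither monotone nor submodular. Their algorithm ABRIS-T first raises the worst-off group, with a guarantee for that step, and then makes heuristic swaps. Their reasoning is that raising the worst-off group should also hold down the best-off one. This suggests a question: *when can an efficient algorithm hold down the best-off group, and how much of the objective can it secure when it cannot?*

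A small example shows what is at stake. Take 100 users in groups of 70 and 30, and suppose the smaller group is ahead. Influencing one more of its members adds 1 to the spread and $100\gamma/30$ to the penalty. Once $\gamma>0.3$, that user counts against us.

There are two difficulties. First, the known multi-objective algorithms bound each group's influence only from below, while the objective also needs upper bounds. Second, Lin et al. work with undirected networks, where the usual reductions from covering problems fail because influence flows backwards through the gadgets.

We express the answer through one number, the *deficit* $\delta$. It equals $\max\{0,\gamma-w_{\min}\}$ whenever a smallest group, of share $w_{\min}$, is disjoint from another group. For fixed group shares, and up to arbitrarily small errors, our contributions are as follows.

- **A threshold in $\gamma$.** If $\delta=0$, ratio $\rho$ is achievable (Theorem 4.3). For groups that partition the network, this holds however many there are (Theorem 4.4). If $\delta>0$, every positive ratio is NP-hard to achieve, even on undirected networks (Theorem 5.4).
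- **The exact guarantee on directed networks.** We determine the best value obtainable in polynomial time as a function of the optimum, assuming NP $\not\subseteq$ BPP (Theorems 4.3 and 5.2). It is what one gets by assuming that everyone who counts against us is influenced.
- **A threshold in cascade overlap.** Consider a proportional seed set with no dominant seed and overlap $\kappa$. We obtain the fraction $\max_{0\le t\le1}[(1+\delta)(1-e^{-t})-\delta\kappa t]$ of its value (Theorem 4.5). For $\kappa>1$, doing better is NP-hard on directed networks (Theorem 5.3). This fraction is positive exactly when $\delta\kappa<1+\delta$.
- **Conditional limits on undirected networks.** Under the Small Set Expansion Hypothesis, the overlap threshold is the same on undirected networks (Theorem 5.5). Under the same hypothesis, an optimum of at most $n\delta/(1+\delta)$ does not suffice to guarantee any value linear in $n$ (Theorem 5.6).

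## 2. Related Work

We first recall results on the basic problem and then those on fairness.

### 2.1 Influence Maximization Problem

The ratio $\rho$ is optimal on directed networks by the hardness of maximum coverage (Feige, 1998). Reverse influence sampling attains it efficiently (Borgs et al., 2014), and Seddighin (2026) and Zhang (2026) made the running time nearly linear for every budget. On undirected networks greedy selection does slightly better than $\rho$ (Khanna & Lucier, 2014), but the problem remains APX-hard (Schoenebeck & Tao, 2019).

Differences of influence functions are much harder to maximize (He & Kempe, 2014). Boileau et al. (2025) study covering with desirable and undesirable elements. For a submodular function minus a *linear* cost, tight guarantees are known in the value oracle model (Sviridenko, Vondrák, & Ward, 2017; Feldman, 2021; Bodek & Feldman, 2022). The trade-off between $1-e^{-t}$ and $t$ in Theorem 4.5 comes from that work. Here the subtracted term is itself an influence function, and the lower bounds concern explicitly given networks.

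### 2.2 Fair Influence Maximization

Most guarantees concern monotone criteria, such as maximin fairness (Tsang et al., 2019; Rui et al., 2025) or concave welfare (Rahmattalabi et al., 2021). The basic tool for a constant number of objectives is due to Chekuri, Vondrák and Zenklusen (2010), and our Algorithm 1 applies it directly. Disparity penalties were used by Lin, Li and Lu (2020), Anwar, Saveski and Roy (2021) and Lin et al. (2023). We know of no earlier approximation guarantee for the objective studied here.

The closest work is that of Becker, D'Angelo and Ghobadi (2023), who impose parity as a constraint. For deterministic seed sets they rule out bicriteria approximations, using directed networks with two groups. For independent randomized seeding they give a constant bicriteria algorithm. One of their reductions uses a clique that every seed triggers, and Theorem 5.4 adapts this idea to undirected networks. Their results do not identify a threshold in the penalty weight or the value that remains achievable above it.

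## 3. Problem Formulation

A network has $n$ nodes and a rational probability on each arc. In the independent cascade model, each arc is *live* independently with its probability. A seed set influences the nodes it can reach along live arcs. In an undirected network, a live edge can be crossed in both directions.

To allow overlapping groups, we divide the nodes into *cells*, for example by their combination of attributes. A *profile* consists of a finite set $A$ of cells, positive rational shares $w_a$ summing to 1, and groups $\psi_1,\psi_2,\ldots$, each a nonempty set of cells. Cell $a$ has $w_an$ nodes. Group $\psi_i$ has share $w(\psi_i)=\sum_{a\in\psi_i}w_a$.

Except in Theorem 4.4, the profile and the rational number $\gamma\ge0$ are fixed. The input is the network, its cells, and a budget $1\le k\le n$. Table 1 lists the notation.

**Table 1: Notations**

| Notation | Description |
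|---|---|
| $x_a(S)$ | Expected fraction of cell $a$ influenced by $S$ |
| $\hat x_a(S)$ | Its estimate from samples |
| $u_i(x)$ | Group level $\sum_{a\in\psi_i}w_ax_a/w(\psi_i)$ |
| $w_{\min}$ | Smallest share of a group |
| $\rho$ | $1-1/e$ |
| $\delta$ | Deficit (Definition 3.2) |
| $s(\alpha)$, $r(\kappa)$ | The guarantees in Eq. (2) and Eq. (3) |

**Definition 3.1** (Lin et al., 2023)**.** *The fair influence maximization problem asks for a set $S$ of at most $k$ nodes maximizing $\mathbb F(S)=n\,\Phi(x(S))$, where*

$$\Phi(x)=w\cdot x-\gamma\Big(\max_i u_i(x)-\min_j u_j(x)\Big).$$

We write OPT for the maximum. The empty set shows that $\mathrm{OPT}\ge0$.

For each pair of groups, define a vector $\ell_{ij}$ by $\ell_{ij}\cdot x=w\cdot x-\gamma u_i(x)+\gamma u_j(x)$. Let $\mathcal L$ be the set of these vectors. Then

$$\Phi(x)=\min_{\ell\in\mathcal L}\ \ell\cdot x. \tag{1}$$

**Definition 3.2.** *Write $\ell=\ell^+-\ell^-$ for the positive and negative parts of $\ell$, and let $\delta_\ell=\ell^-\cdot\mathbf 1$. The deficit is $\delta=\max_{\ell\in\mathcal L}\delta_\ell$.*

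The coordinates of each $\ell$ sum to 1, so $\ell^+\cdot\mathbf 1=1+\delta_\ell$. In particular, $\Phi$ is $(1+2\delta)$-Lipschitz in the maximum norm.

**Lemma 3.1.** *We have $\delta\le\max\{0,\gamma-w_{\min}\}$, with equality if some smallest group is disjoint from another group.*

*Proof.* The coordinates of $\ell_{ij}$ outside $\psi_i$ are positive. For $a\in\psi_i$, the coordinate is at least $w_a(1-\gamma/w(\psi_i))$, with equality if $a\notin\psi_j$. Sum the negative parts over $a\in\psi_i$. □

For $\alpha\in[0,1]$, define

$$s(\alpha)=\max\Big\{0,\ \min\big\{\rho\,\ell^+\cdot x-\delta_\ell\ :\ \ell\in\mathcal L,\ x\in[0,1]^A,\ \Phi(x)\ge\alpha\big\}\Big\}. \tag{2}$$

By Eq. (1), the inner minimum is a linear program for each $\ell$, so $s$ is continuous and piecewise linear.

**Lemma 3.2.** *If the groups are exactly the cells, then $s(\alpha)=\max\{0,\rho\alpha-\delta(1-\rho\alpha)\}$.*

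*Proof.* Taking $x=\alpha\mathbf 1$ and $\delta_\ell=\delta$ gives the upper bound.

For the lower bound, let $\Phi(x)\ge\alpha$ and $\ell=\ell_{ij}$. Put $x_{\max}=\max_ax_a\ge\alpha$. Only coordinate $i$ of $\ell$ can be negative, and $\delta_\ell\le\gamma$. Hence

$$\ell^+\cdot x=\ell\cdot x+\delta_\ell x_i\ge\Phi(x)+\gamma(x_{\max}-x_i)+\delta_\ell x_i\ge\alpha+\delta_\ell x_{\max}\ge(1+\delta_\ell)\alpha.$$

Therefore $\rho\,\ell^+\cdot x-\delta_\ell\ge\rho\alpha-\delta_\ell(1-\rho\alpha)\ge\rho\alpha-\delta(1-\rho\alpha)$. □

Our second guarantee compares the algorithm with seed sets of the following kind.

**Definition 3.3.** *Let $\alpha>0$. An $(\alpha,\kappa,\eta)$-benchmark is a set $S^*$ of at most $k$ nodes such that, for every cell $a$,*

$$x_a(S^*)\ge\alpha,\qquad \sum_{v\in S^*}x_a(\{v\})\le\kappa\alpha,\qquad \max_{v\in S^*}x_a(\{v\})\le\eta\alpha.$$

If $S^*$ reaches exactly the fraction $\alpha$ of every cell, then $\mathbb F(S^*)=\alpha n$. In that case the *overlap* $\kappa$ bounds the average number of seeds that reach an influenced member of a cell. A small $\eta$ means that no seed dominates. For $\kappa\ge1$, define

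$$r(\kappa)=\max_{0\le t\le1}\big[(1+\delta)(1-e^{-t})-\delta\kappa t\big]. \tag{3}$$

The bracket is concave in $t$ and vanishes at $t=0$. So $r(\kappa)>0$ exactly when $\delta\kappa<1+\delta$.

## 4. The Node Selection Framework

This section gives algorithms that attain $s(\alpha)$ and $r(\kappa)$. They are randomized and succeed with probability at least $2/3$.

### 4.1 Preliminary

A *reverse reachable (RR) set* for cell $a$ is the set of nodes that can reach a uniformly random member of $a$ along freshly sampled live arcs. It meets $S$ with probability $x_a(S)$. Following the attribute-based sampling of Lin et al., we draw a separate list $\mathcal R_a$ of RR sets for each cell. Let $\hat x_a(S)$ be the fraction of $\mathcal R_a$ that $S$ meets. This function is monotone and submodular.

**Lemma 4.1.** *With $O(\xi^{-2}k\log n)$ RR sets per cell, with probability at least $0.99$ we have $|\hat x_a(S)-x_a(S)|\le\xi$ for all cells $a$ and all $|S|\le k$.*

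This follows from Hoeffding's inequality and a union bound. We call $\xi$ the *accuracy* and condition on this event below.

**Theorem 4.2** (Chekuri et al., 2010)**.** *Fix $d$ and $\epsilon>0$. Let $f_1,\ldots,f_d$ be nonnegative monotone submodular functions given by value oracles. Suppose some set of at most $k$ elements has $f_i\ge y_i$ for all $i$. Given the targets $y_i$, a randomized polynomial-time algorithm finds, with probability at least $0.99$, a set of at most $k$ elements with $f_i\ge(\rho-\epsilon)y_i$ for all $i$.*

### 4.2 Node Selection

#### 4.2.1 Selection on Arbitrary Networks

**Algorithm 1** (precision $\epsilon'$)

1. Draw RR sets with accuracy $\xi=1/\lceil n/\epsilon'\rceil$.
2. For each target vector in $\{0,\xi,2\xi,\ldots,1\}^A$, apply Theorem 4.2 to the functions $\hat x_a$, with precision $\epsilon'$.
3. Among the sets found and the empty set, return one maximizing $\Phi(\hat x(\cdot))$.

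**Theorem 4.3.** *Fix $\epsilon>0$. For small enough $\epsilon'$, on directed or undirected networks, Algorithm 1 returns a set $S$ with*

$$\mathbb F(S)\ge\big(s(\mathrm{OPT}/n)-\epsilon\big)n.$$

*If $\delta=0$, then also $\mathbb F(S)\ge(\rho-\epsilon)\mathrm{OPT}-\epsilon$.*

*Proof.* Let $S^*$ be optimal and $x^*=x(S^*)$. Round $\hat x(S^*)$ down to the grid. For this target, step 2 finds a set $S'$ with

$$x(S')\ge(\rho-\epsilon')x^*-3\xi\mathbf 1. \tag{4}$$

Since $x(S')\le\mathbf 1$, every $\ell\in\mathcal L$ satisfies

$$\ell\cdot x(S')\ge\rho\,\ell^+\cdot x^*-\delta_\ell-(1+\delta)(\epsilon'+3\xi).$$

Step 3 loses at most $2(1+2\delta)\xi$ in $\Phi$ compared with either $S'$ or the empty set. This proves the first claim.

If $\delta=0$, every $\ell$ is nonnegative. Then Eq. (4) gives $\Phi(x(S'))\ge(\rho-\epsilon')\Phi(x^*)-3\xi$, so $\mathbb F(S)\ge(\rho-\epsilon')\mathrm{OPT}-5n\xi$. □

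**Complexity.** The algorithm makes $O(n/\epsilon')^{|A|}$ calls to Theorem 4.2, which is polynomial for a fixed profile. Below the threshold, the number of disjoint groups need not be fixed.

**Theorem 4.4.** *Let the groups and $\gamma$ be part of the input. Suppose the groups partition the nodes and $\gamma\le w_{\min}$. For each fixed $\epsilon>0$, a set $S$ of at most $k$ nodes with $\mathbb F(S)\ge(\rho-\epsilon)\mathrm{OPT}-\epsilon$ can be found in randomized polynomial time.*

*Proof.* Let $I_l(S)$ be the expected number of influenced nodes in group $l$. The quantity $n\,\ell_{ij}\cdot x(S)$ is a combination of the $I_l(S)$ with coefficients in $[0,2]$. The coefficients equal 1 for $l\notin\{i,j\}$, and only that of group $i$ can be below 1. So $\mathbb F\ge0$, and an optimal set $S^*$ satisfies

$$\mathrm{OPT}\ge\sum_lI_l(S^*)-\max_lI_l(S^*).$$

Assume $\mathrm{OPT}>0$. Scan the groups in order and cut them greedily into maximal intervals, each of which is a single group or has total influence at most $\epsilon'\mathrm{OPT}$ under $S^*$. Any two consecutive intervals together exceed $\epsilon'\mathrm{OPT}$. Hence there are at most $2/\epsilon'+3$ intervals.

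Enumerate all $n^{O(1/\epsilon')}$ ways to cut the groups into at most this many intervals. For each, run step 2 of Algorithm 1 with one function $\sum_lw_l\hat x_l$ per interval. For the correct cut, some set $S'$ obtains the fraction $\rho-\epsilon'$ of the influence of $S^*$ on every interval, up to an error of $3n\xi$ each.

Fix $i$ and $j$, and discard any interval of several groups that contains $i$ or $j$. This cannot increase the value of $S'$ under $n\,\ell_{ij}$, and it costs $S^*$ at most $4\epsilon'\mathrm{OPT}$. The coefficient is constant on each remaining interval. Therefore

$$n\,\ell_{ij}\cdot x(S')\ge(\rho-\epsilon')(1-4\epsilon')\mathrm{OPT}-O(n\xi/\epsilon').$$

Take $\epsilon'$ small and $\xi\le\epsilon'^2/n$, and return the best set found as in step 3. □

#### 4.2.2 Selection under Bounded Overlap

The second algorithm also bounds each cell's influence from above. For a vector $z$ indexed by nodes, write $z(R)=\sum_{v\in R}z_v$.

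**Algorithm 2** (parameters $\kappa,\eta,t$)

1. Draw RR sets with accuracy $\xi=1/n^2$.
2. For each $\beta\in\{1/n,2/n,\ldots,1\}$, use linear programming to seek a vector $z\ge0$ with $\sum_vz_v\le k$. It must be supported on nodes with $\max_a\hat x_a(\{v\})\le2\eta\beta$, and for every cell $a$ it must satisfy
$$\operatorname*{avg}_{R\in\mathcal R_a}\min\{1,z(R)\}\ge(1-2\eta)\beta,\qquad \operatorname*{avg}_{R\in\mathcal R_a}z(R)\le(\kappa+\eta)\beta.$$
3. For each $z$ found, form a set by including each node $v$ independently with probability $1-e^{-tz_v}$.
4. Among the empty set and the resulting sets of size at most $k$, return one maximizing $\Phi(\hat x(\cdot))$.

**Theorem 4.5.** *For all rational $\kappa\ge1$ and all $\epsilon>0$, there are $\eta>0$ and $t$ with the following property. On any directed or undirected network with an $(\alpha,\kappa,\eta)$-benchmark, Algorithm 2 returns a set $S$ with $\mathbb F(S)\ge(r(\kappa)-\epsilon)\alpha n$.*

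*Proof.* Let $\zeta>0$ be small and rational, and put $\eta=\zeta^2/(20\kappa|A|)$. Choose $t\in[0,1-\zeta]$ within $2\zeta$ of a maximizer in Eq. (3).

Let $S^*$ be the benchmark. A seed influences itself, so $\eta\alpha\ge1/n\ge k\xi$. Subadditivity of $x_a$ gives $k\ge1/\eta$. Some value of $\beta$ lies in $[\alpha,(1+\eta)\alpha]$, and for it the indicator vector of $S^*$ satisfies every condition in step 2. Let $z$ be the solution found for this $\beta$, and let $S'$ be the set formed from it.

The set $S'$ meets $R$ with probability $1-e^{-tz(R)}$. This lies between $(1-e^{-t})\min\{1,z(R)\}$ and $tz(R)$, so

$$(1-e^{-t})(1-2\eta)\beta\le\mathbb E\,\hat x_a(S')\le t(\kappa+\eta)\beta.$$

Adding or removing $v$ changes $\hat x_a$ by at most $\hat x_a(\{v\})$. The Efron–Stein inequality gives

$$\operatorname{Var}\hat x_a(S')\le\sum_vz_v\,\hat x_a(\{v\})^2\le2\eta\beta\operatorname*{avg}_{R\in\mathcal R_a}z(R)\le4\eta\kappa\beta^2.$$

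Both the mean and the variance of $|S'|$ are at most $(1-\zeta)k$. By Chebyshev's inequality, $|S'|\le k$ and every $\hat x_a(S')$ is within $\zeta\beta$ of its mean, except with probability at most $(1+4\kappa|A|)\eta/\zeta^2\le1/4$. On this event, every $\ell\in\mathcal L$ satisfies

$$\ell\cdot x(S')\ge\alpha\big[(1+\delta_\ell)(1-e^{-t})-\delta_\ell\kappa t-O(\zeta)\big].$$

Since $1-e^{-t}\le\kappa t$, the main term is smallest when $\delta_\ell=\delta$. Thus $\Phi(x(S'))\ge(r(\kappa)-O(\zeta))\alpha$. Step 4 loses a further $O(\xi)=O(\eta\alpha)$. The implied constants depend only on $\delta$ and $\kappa$, so a small enough $\zeta$ proves the theorem. □

**Complexity.** The algorithm solves $n$ linear programs of polynomial size.

## 5. Performance Limits

We now prove the lower bounds. Each reduction fixes one $\ell\in\mathcal L$. We call a cell *penalized* if $\ell_a<0$ and *rewarded* otherwise. The *level* of cell $a$ is $x_a(S)$. In NO instances we bound the objective using $\Phi(x)\le\ell\cdot x$.

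### 5.1 Directed Networks

A *Label Cover* instance is a biregular bipartite graph with sides $L$ and $L'$, together with a map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge. A labeling satisfies edge $uv$ if $\pi_{uv}$ sends the label of $u$ to that of $v$. For every $\nu>0$, there are alphabets for which it is NP-hard to distinguish fully satisfiable instances from those in which at most a fraction $\nu$ of the edges can be satisfied (Arora et al., 1998; Raz, 1998; Feige, 1998).

The next lemma builds two set systems from one instance. The first is a version of Feige's construction. The point is that, in NO instances, a single parameter $t$ bounds coverage of the first system from above and coverage of the second from below.

**Lemma 5.1.** *Fix a rational $K\ge1$ and $\zeta>0$. Given a set $X$, lists $\mathcal U$ and $\mathcal Y$ of subsets of $X$, and integers $k,N\ge1/\zeta$, it is NP-hard to distinguish the following cases.*

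- *YES: some $T\subseteq X$ of size $k$ meets every set of $\mathcal U$ and exactly $N$ sets of $\mathcal Y$. Each element of $T$ lies in a fraction $1/k$ of $\mathcal U$ and in at most $KN/k$ sets of $\mathcal Y$.*
- *NO: for every $T\subseteq X$ with $|T|\le k$, there is $t\in[0,1]$ such that $T$ meets at most a fraction $1-e^{-t}+\zeta$ of $\mathcal U$ and at least $(Kt-\zeta)N$ sets of $\mathcal Y$.*

*Proof.* Assume $\zeta<1$. Put $D=\lceil3/\zeta\rceil$ and $B=\lceil3D/\zeta\rceil$. Take Label Cover with $(D+K+1)^2B^2\nu\le\zeta/3$. By taking disjoint copies, assume both sides have at least $1/\zeta$ vertices. Let $X=L\times\Sigma$ and $k=|L|$.

A *star* of length $J$ is a tuple $(v,u_1,\ldots,u_J)$, where $v\in L'$ and the $u_i$ are neighbors of $v$. In a random star, $v$ is uniform and the $u_i$ are independent uniform neighbors. By biregularity, each $u_iv$ is a uniform edge.

For every star of length $D$ and every map $g:\Sigma'\to\{1,\ldots,D\}$, add to $\mathcal U$ the set

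$$\{(u_i,\sigma):1\le i\le D,\ g(\pi_{u_iv}(\sigma))=i\}.$$

Next, list $N$ stars with repetitions, so that a uniform entry is a random star whose length is $\lfloor K\rfloor$ or $\lceil K\rceil$ and has mean $K$. For each entry and each $\sigma'\in\Sigma'$, add to $\mathcal Y$ the set of all $(u_i,\sigma)$ with $\pi_{u_iv}(\sigma)=\sigma'$. Both lists have polynomial size.

*Completeness.* Let $T$ consist of the left vertices paired with their labels in a satisfying labeling. Consider a star whose center has label $\sigma'$. Each set of $\mathcal U$ from this star contains exactly one element of $T$, namely the one at $u_{g(\sigma')}$. Among its sets in $\mathcal Y$, only the one indexed by $\sigma'$ meets $T$. The bounds for single elements hold because each $u_i$ is uniform.

*Soundness.* Let $T_u=\{\sigma:(u,\sigma)\in T\}$. In a random star, put $P_i=\pi_{u_iv}(T_{u_i})$ if $|T_{u_i}|\le B$, and $P_i=\emptyset$ otherwise. Define $t=\mathbb E|P_i|$. Then $t\le|T|/|L|\le1$.

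Give each $u$ a uniform label from $T_u$. Give each $v$ the projection of a fresh uniform label from $T_{u'}$, for a uniform neighbor $u'$. Use arbitrary labels where these sets are empty. For $i\ne j$, the expected fraction of satisfied edges is at least $\mathbb E|P_i\cap P_j|/B^2$. Hence

$$\mathbb E|P_i\cap P_j|\le B^2\nu. \tag{5}$$

A star contributes at least $\sum_i|P_i|-\sum_{i<j}|P_i\cap P_j|$ sets of $\mathcal Y$ that meet $T$. By Eq. (5), this averages at least $Kt-\zeta$.

Now take a random star of length $D$. Except with probability $D/B+D^2B^2\nu\le2\zeta/3$, all $|T_{u_i}|$ are at most $B$ and the $P_i$ are pairwise disjoint. For such a star, a random $g$ gives a set that misses $T$ with probability $(1-1/D)^{\sum_i|P_i|}$. By Jensen's inequality, the fraction of $\mathcal U$ that $T$ misses is at least

$$(1-1/D)^{Dt}-2\zeta/3\ge e^{-t}-1/D-2\zeta/3\ge e^{-t}-\zeta.\qquad\square$$

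**The network.** Fix $\ell$ and $x^*\in(0,1)^A$. We require $x_a^*$ to be rational on rewarded cells. On penalized cells we require $x_a^*=1-e^{-\lambda_a}$ with $\lambda_a$ rational. Given an instance of Lemma 5.1 with $\zeta$ small, create the following *auxiliary* nodes:

- one node for each element of $X$;
- one node for each set of $\mathcal Y$, with arcs of probability 1 from its members;
- one hub for each penalized cell $a$, with an arc of probability $\lambda_a/N$ from every $\mathcal Y$-node.

All other nodes are *ordinary* and have no outgoing arcs. Each ordinary node of a penalized cell receives an arc of probability 1 from that cell's hub. In a rewarded cell $a$, a fraction $x_a^*$ of the ordinary nodes is divided evenly among the sets of $\mathcal U$. Each of these nodes receives arcs of probability 1 from the members of its set. The rest are isolated.

Place the auxiliary nodes in any cell. Take $n$ polynomially large, so that auxiliary nodes, rounding and directly seeded ordinary nodes together change each level by at most $\zeta/k$.

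In a YES instance, $x(T)=x^*+O(\zeta)$. Moreover, each $v\in T$ satisfies

$$x_a(\{v\})\le\frac{x_a^*+\zeta}{k}\ \ (a\text{ rewarded}),\qquad x_a(\{v\})\le\frac{K\lambda_a+\zeta}{k}\ \ (a\text{ penalized}). \tag{6}$$

In a NO instance, let $|S|\le k$ and apply the lemma to $S\cap X$. Seeding other auxiliary nodes reaches no ordinary rewarded node. So for some $t\in[0,1]$,

$$\begin{aligned}x_a(S)&\le x_a^*(1-e^{-t})+O(\zeta)&&(a\text{ rewarded}),\\ x_a(S)&\ge1-e^{-\lambda_aKt}-O(\zeta)&&(a\text{ penalized}).\end{aligned} \tag{7}$$

The implied constants depend only on the $\lambda_a$. Two choices of parameters now give the two lower bounds.

**Theorem 5.2.** *For every $\alpha\in(0,1]$ and $\epsilon>0$, it is NP-hard to distinguish directed networks with $\mathrm{OPT}\ge(\alpha-\epsilon)n$ from those with $\mathrm{OPT}\le(s(\alpha)+\epsilon)n$.*

*Proof.* Take $\ell$ and $x^*$ attaining the inner minimum in Eq. (2). Move each coordinate of $x^*$ by at most $\epsilon'$ so that it has the required form. Choose $K$ so that $e^{-\lambda_aK\epsilon'}\le\epsilon'$ on every penalized cell. Then choose $\zeta$ so that all the $O(\zeta)$ errors are at most $\epsilon'$.

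In a YES instance, $\Phi(x(T))\ge\alpha-O(\epsilon')$. In a NO instance, use Eq. (7). If $t\le\epsilon'$, then $\ell\cdot x(S)\le\ell^+\cdot x(S)=O(\epsilon')$. Otherwise every penalized cell has level at least $1-2\epsilon'$, and

$$\ell\cdot x(S)\le\rho\,\ell^+\cdot x^*-\delta_\ell+O(\epsilon')\le s(\alpha)+O(\epsilon').$$

These implied constants depend only on $\delta$. Take $\epsilon'$ small enough. □

**Theorem 5.3.** *For all $\kappa>1$ and $\epsilon,\eta>0$, there is $\alpha>0$ for which it is NP-hard to distinguish the following directed networks:*

- *those with an $(\alpha,\kappa,\eta)$-benchmark of value at least $(1-\epsilon)\alpha n$;*
- *those with $\mathrm{OPT}\le(r(\kappa)+\epsilon)\alpha n$.*

*Proof.* Take $\ell$ with $\delta_\ell=\delta$ and a small rational $\lambda>0$. Choose a rational $K\ge1$ with $(1-2\lambda)\kappa<K<(1-\lambda)\kappa$. Set $x_a^*=\lambda$ on rewarded cells and $\lambda_a=\lambda$ on penalized cells. Put $\alpha=(1-\lambda)\lambda$. Then $\alpha<1-e^{-\lambda}<\lambda$ and $K\lambda<\kappa\alpha$. Choose $\zeta$ last and sufficiently small.

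In a YES instance, all levels of $T$ lie in $[\alpha,(1+3\lambda)\alpha]$, so $\Phi(x(T))\ge(1-3\delta\lambda)\alpha$. By Eq. (6), each seed of $T$ has level at most $\kappa\alpha/k\le\eta\alpha$ in every cell. Thus $T$ is a benchmark.

In a NO instance, Eq. (7) and the bound $1-e^{-y}\ge y-y^2/2$ give

$$\ell\cdot x(S)\le\lambda\big[(1+\delta)(1-e^{-t})-\delta\kappa t+O(\lambda)\big]\le\alpha\big(r(\kappa)+O(\lambda)\big).$$

The implied constants depend only on $\delta$ and $\kappa$. Take $\lambda$ small enough. □

### 5.2 Undirected Networks

Throughout this subsection $\delta>0$, and $\ell$ satisfies $\delta_\ell=\delta$.

A *reward block* of mass $b$ consists of a fraction $b$ of every rewarded cell, connected by edges of probability 1. A *penalty block* is defined in the same way from the penalized cells. Each block behaves as one vertex, and distinct blocks are disjoint. We choose a polynomially large $n$ that makes all block sizes integers. Nodes outside blocks are isolated.

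Suppose $x$ equals $y$ on rewarded cells and $y'\ge y$ on penalized cells. Every $\ell'\in\mathcal L$ satisfies $\ell'\cdot x\ge y-\delta(y'-y)$, with equality for $\ell$. Hence

$$\Phi(x)=(1+\delta)y-\delta y'. \tag{8}$$

**Theorem 5.4.** *If $\delta>0$, there is $c>0$ such that it is NP-hard to distinguish undirected networks with $\mathrm{OPT}\ge cn$ from those with $\mathrm{OPT}=0$.*

*Proof.* For some rational $\tau\in(0,1)$, the following problem is NP-hard (Chlebík & Chlebíková, 2006). Given a cubic graph on $m$ vertices and an integer $k$, decide whether it has an independent set of size $k$ or none larger than $k-\tau m$. We may assume that $m/4\le k\le m$ and that $m$ is large.

Add isolated vertices to obtain a graph $H$ on $N=\lceil2+2/\delta\rceil m$ vertices. Give every edge the same fixed rational probability $p$, with $0<p\le\min\{\tau/16,1/(16\delta)\}$. Let $I_H(T)$ be the expected spread of $T$ in $H$, and let $\partial T$ be the number of edges leaving $T$. Then

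$$\big|I_H(T)-|T|-p\,\partial T\big|\le8p^2m.$$

For the upper bound, paths of length at least two contribute at most $m\sum_{j\ge2}3\cdot2^{j-1}p^j\le8p^2m$. For the lower bound, a vertex with $j\le3$ seeded neighbors is influenced with probability at least $jp-3p^2$. The same path count shows that each vertex has expected cluster size at most 2.

An independent set of size $k$ in the cubic graph has $\partial T=3k$. In a NO instance, a set containing $j\le k$ vertices of the cubic graph spans at least $j-k+\tau m$ edges, so $\partial T\le3k-2\tau m$.

Put $g=p\tau m/2$ and $I_0=k(1+3p)-2g$. Then $m/8\le I_0\le2m$ and $4g\le I_0/\delta$. We obtain the following gap.

- In a YES instance, some $T$ of size $k$ has $I_0+g\le I_H(T)\le I_0+3g$.
- In a NO instance, every $T$ with $|T|\le k$ has $I_H(T)\le I_0-g$.

Replace each vertex of $H$ by a reward block of mass $1/N$. Add one penalty block, the *hub*, of mass $b=(1+1/\delta)I_0/N\le1$. Join it to each reward block by one edge of probability $q=1/\lceil\sqrt N\rceil$.

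For a seed set, let $T$ be the set of reward blocks containing a seed. Let $P\ge1-e^{-q|T|}$ be the probability that the hub is influenced. The rewarded level $y$ satisfies

$$I_H(T)/N\le y\le I_H(T)/N+2qP.$$

To see the upper bound, reveal the clusters of $T$ in $H$ and their edges to the hub. This decides whether the hub is influenced. If it is, the unrevealed hub edges start at most $qN$ further clusters in expectation, each of expected size at most 2.

Each penalized level is at least $bP$, with equality when no node outside the blocks is seeded.

In a YES instance, seed the blocks of $T$. Then $P=1-o(1)$ and $bP-y\ge g/N-o(1)>0$. By Eq. (8),

$$\Phi\ge(1+\delta)\frac{I_H(T)-I_0}{N}\ge\frac gN,$$

which is a positive constant.

In a NO instance, every seed set satisfies

$$\ell\cdot x\le\frac{1+\delta}{N}\big[I_H(T)-P\,(I_0-2qN)\big].$$

If $|T|\ge N^{2/3}$, then $P=1-o(1)$ and the bracket is at most $-g+o(m)<0$. If $|T|<N^{2/3}$, then $P\ge|T|N^{-2/3}/2$ and $I_H(T)\le2|T|$. Since $I_0-2qN=\Omega(N)$, the bracket is again at most zero. Hence $\mathrm{OPT}=0$. □

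The good seed set in this reduction is itself unequal across cells. To obtain hardness when a nearly proportional seed set exists, we use a standard hypothesis (Raghavendra & Steurer, 2010).

**Small Set Expansion Hypothesis (SSEH).** *For every $\nu>0$ there is $\mu\in(0,1/2]$ for which the following problem is NP-hard. Given a regular graph on $m$ vertices with normalized adjacency matrix $Q$, decide whether some set $T$ of size $\mu m$ has $\mathbf 1_T^\top Q\mathbf 1_T\ge(1-\nu)\mu m$, or every set of that size has $\mathbf 1_T^\top Q\mathbf 1_T\le\nu\mu m$.*

Both remaining reductions replace a vertex by many weakly attached copies. Together the copies can influence a hub, while a hub influences a vanishing fraction of them.

**Theorem 5.5.** *Assume SSEH and $\delta>0$. Then Theorem 5.3 holds for undirected networks with $r(\kappa)$ replaced by $\max\{0,1+\delta-\delta\kappa\}$. In particular, if $\kappa\ge1+1/\delta$, every positive constant ratio against benchmarks is NP-hard to achieve.*

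*Proof.* Take a small $\epsilon'>0$. Choose a rational $h>0$ such that $K=h/(1-e^{-h})$ lies strictly between $(1-2\epsilon')\kappa$ and $(1-\epsilon')\kappa$. Choose $\zeta$ much smaller than $\epsilon'$, in a way that depends on $h$. Take a rational $\phi\le1-e^{-h}$ within $\zeta$ of $1-e^{-h}$. Apply SSEH with $\nu=\zeta^5/9$, and put $\alpha=(1-\epsilon')\mu(1-e^{-h})$.

For each vertex $v$, create a penalty block (a hub) of mass $1/m$. For each vertex $u$, create $m$ reward blocks (copies), each of mass $\phi/m^2$. Join every copy of $u$ to hub $v$ with probability $hQ_{uv}/m$. These probabilities sum to $h/m$ at each copy and to $h$ at each hub. Set $k=\mu m^2$, and take $n$ large enough that $k/n=o(1)$.

For a seed set, let $f(u)$ be the fraction of copies of $u$ that contain a seed. Write $\sum_uf(u)=t\mu m$, where $t\le1$. An unseeded copy has a live edge to a hub with probability $o(1)$. So each rewarded level is $\phi\mu t+o(1)$. Direct influence makes the penalized level at least

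$$\frac1m\sum_v\big(1-e^{-h(Qf)(v)}\big). \tag{9}$$

If only copies are seeded, Eq. (9) is exact up to $o(1)$. Indeed, influencing a given hub indirectly requires a live edge from it to a copy that has a second live edge. This has probability at most $h^2/m$.

*Completeness.* Seed all copies of the vertices in $T$. Since $\|Q\mathbf 1_T-\mathbf 1_T\|_1\le2\nu\mu m$, every level is $\mu(1-e^{-h}+O(\zeta))$. All levels therefore lie in $[\alpha,(1+3\epsilon')\alpha]$, and $\Phi\ge(1-3\delta\epsilon')\alpha$.

By counting paths, one seed reaches at most $(h/m)\sum_{j\ge0}(h^2/m)^j$ hubs and $o(1)$ other copies in expectation. Its level in any cell is thus at most $(1+o(1))h\mu/k\le\kappa\alpha/k$. For large $m$, the seed set is a benchmark.

*Soundness.* Let $T=\{u:f(u)>\zeta^2\}$ and $T'=\{v:(Qf)(v)>\zeta\}$. Their sizes are at most $\mu m/\zeta^2$ and $\mu m/\zeta$. Split each into at most $3/\zeta^2$ pieces of size at most $\mu m/2$. Any two pieces lie in a common set of size $\mu m$, so

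$$\mathbf 1_{T'}^\top Q\mathbf 1_T\le9\zeta^{-4}\nu\mu m=\zeta\mu m.$$

Since $f\le\mathbf 1_T+\zeta^2\mathbf 1$, we get $\sum_{v\in T'}(Qf)(v)\le2\zeta\mu m$. For $v\notin T'$, the summand in Eq. (9) is at least $h(1-h\zeta)(Qf)(v)$. The penalized level is therefore at least $h\mu(1-h\zeta)(t-2\zeta)$. It follows that

$$\ell\cdot x\le\mu(1-e^{-h})(1+\delta-\delta K)\,t+O(\zeta)\mu\le\alpha\big(\max\{0,1+\delta-\delta\kappa\}+O(\epsilon')\big).$$

The last implied constant depends only on $\delta$ and $\kappa$. Take $\epsilon'$ small enough. □

**Theorem 5.6.** *Assume SSEH and $\delta>0$. For every $\alpha\in(0,1)$ and $\epsilon>0$, it is NP-hard to distinguish undirected networks with $\mathrm{OPT}\ge(\alpha-\epsilon)n$ from those with*

$$\mathrm{OPT}\le\big(\max\{0,\alpha-\delta(1-\alpha)\}+\epsilon\big)n.$$

*Proof.* Call $\alpha$ *hard* if, for every $\nu>0$, it is NP-hard to distinguish the following bipartite graphs with equal sides.

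- YES: some left set of density at least $\alpha-\nu$ has no edge to some right set of density at least $1-\alpha-\nu$.
- NO: every left set and right set of density at least $\nu$ have an edge between them.

Under SSEH, $1/2$ is hard. This is the biclique gap of Manurangsi (2018), stated for the bipartite complement.

Exchanging the sides shows that if $\alpha$ is hard, so is $1-\alpha$. If $\alpha$ and $\alpha'$ are hard, so is $\alpha\alpha'$. To see this, reduce the same formula to both problems and take the product graph, in which two pairs are adjacent when both coordinates are.

In the YES case, the product of the left sets has density at least $\alpha\alpha'-2\nu$. Its neighborhood has density at most $\alpha\alpha'+3\nu$. In the NO case, a set of density $2\nu$ has fibers of density at least $\nu$ over a fraction at least $\nu$ of the first coordinates. Given one such set on each side, find an edge between these first coordinates, and then an edge between the two fibers.

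These two operations show that every dyadic rational in $(0,1)$ is hard. By approximation, every $\alpha\in(0,1)$ is hard.

Take such a graph, with $m$ vertices per side and $\nu$ small. Make each right vertex a penalty block of mass $1/m$. Give each left vertex $m^9$ copies, each a reward block of mass $m^{-10}$. For each edge $uv$, join every copy of $u$ to hub $v$ with probability $m^{-6}$. Set $k=\lceil\alpha m^{10}\rceil+m$.

A given copy has a live edge to a hub with probability at most $m^{-5}$. A given hub has a live edge to a copy with a second live edge with probability at most $1/m$.

In a YES instance, seed all copies of $\lceil(\alpha-\nu)m\rceil$ vertices of the left set. Also seed $\lfloor(\alpha+\nu)m\rfloor$ hubs, including all neighbors of those vertices. Every level is within $\nu+o(1)$ of $\alpha$, so $\Phi\ge\alpha-O(\nu)$.

In a NO instance, the rewarded level $y$ is at most $\alpha+o(1)$. If $y<3\nu$, then $\ell\cdot x=O(\nu)$. Otherwise, at least $\nu m$ left vertices each have at least $\nu m^9$ seeded copies. They have at least $(1-\nu)m$ neighboring hubs, each influenced with probability $1-o(1)$. Thus $\ell\cdot x\le(1+\delta)\alpha-\delta+O(\nu)$. □

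### 5.3 Parameter Analysis

Table 2 evaluates the bounds at the default $\gamma=1$. Its last two rows use the group shares of the UPENN and DBLP datasets of Lin et al. The entries concern worst-case networks with these shares, not the datasets themselves.

The two middle columns give values of $\mathrm{OPT}/n$ below which it is hard to improve on the empty set by $\epsilon n$. The directed value, $\delta/(\rho(1+\delta))$, is the exact cutoff. The undirected value, $\delta/(1+\delta)$, is a lower bound on the cutoff under SSEH.

**Table 2: The bounds at $\gamma=1$, rounded**

| Shares | $\delta$ | Directed cutoff | Undirected bound | Overlap threshold | $r(1)$ |
|---|---|---|---|---|---|
| 50%, 50% | 0.50 | 0.527 | 0.333 | 3.00 | 0.448 |
| 71%, 29% | 0.71 | 0.657 | 0.415 | 2.41 | 0.376 |
| 77%, 23% | 0.77 | 0.688 | 0.435 | 2.30 | 0.359 |

When $0<\delta\kappa<1+\delta$, the maximum in Eq. (3) occurs at $t=\min\{1,\ln\frac{1+\delta}{\delta\kappa}\}$. Algorithm 2 uses at most $tk$ seeds in expectation in each rounding. So once $\delta\kappa>(1+\delta)/e$, it attains its guarantee by leaving part of the budget unspent.

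## 6. Conclusion and Discussion

For fixed groups that partition the network, the disparity-penalized objective has a constant-factor approximation, up to an arbitrarily small additive error, exactly when $\gamma$ is at most the smallest share, unless NP $\subseteq$ BPP. Above that point, the optimal worst-case guarantee on directed networks needs no upper bound on any group's influence. Holding down the best-off group becomes possible when some proportional seed set has no dominant seed and overlap below $1+1/\delta$.

Three questions remain open.

- We have not determined the exact guarantee on undirected networks. For $\delta>0$ it lies between $s(\alpha)$ and, under SSEH, $\max\{0,\alpha-\delta(1-\alpha)\}$.
- Our algorithms run in polynomial time but are not designed for very large networks. A nearly linear-time version of Algorithm 2 would be useful.
- Our reductions use several different edge probabilities. We have not treated networks in which all edges have the same probability.
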